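# Nearly tight, price-independent models for the optimization of branched water distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooda, Mahajan and Damani tightened three parts of an integer program for branched, single-source water networks with pipes, tanks and pumps, and noted that the whole model is still not tight. We show that its integrality gap can be brought down to 1+ε, for all nonnegative prices at once and without new integer variables. We assume that the number of children per node is bounded, or that tank costs are concave and nondecreasing up to the total demand. If links may be split between diameters and pumps have no minimum size, a linear model of size polynomial in the input and in 1/ε suffices. With minimum pump sizes or one diameter per link, we obtain a semidefinite model of polynomial size and a linear model of quasi-polynomial size. The gap is measured against designs that meet every pressure requirement exactly.

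**Keywords.** Water distribution; integer linear program; extended formulation; integrality gap; tank configuration selection.

## 1. Introduction

A rural drinking water scheme carries water from a source along a tree of pipes. A primary network fills elevated tanks, and secondary networks run from the tanks to the villages. The designer chooses the diameters, the pumps and the boundary between the two networks, so that every node has enough pressure at the least cost.

If only diameters are chosen and a link may be split between them, this is a linear program [1]. With one diameter per link it is NP-hard [2]. Hooda and Damani [3] added the choice of tanks, which gives the integer program behind the JalTantra system. Hooda, Mahajan and Damani [4] tightened it in three steps, and proved that two of the resulting groups of constraints have no fractional corner points. Even so, the relaxation of their last model (model 4) reaches only 39% to 65% of the optimum on their eight networks. They left further tightening open.

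We ask whether such a series of models can approach tightness while staying small. As in [4], tightness should be a property of the constraints, whatever the prices. Otherwise one could solve the problem first and add a bound on the cost as a constraint.

The standard constructions do not answer this question. Dynamic programming gives an exactly tight model [5], but with a state for every possible head, so its size is exponential in the bit length of the data. Rounding the heads gives small models that satisfy the constraints approximately [6]. This does not bound the gap, since a small shortfall in pressure can force an expensive change. Approximation schemes such as [7, 8] keep feasibility exact by rounding costs, so their states depend on the prices.

The closest published price-independent results that we know concern knapsack constraints. Following a question of Van Vyve and Wolsey [9], Bienstock [10] obtained gap 1+ε for maximization, with a size whose exponent grows with 1/ε. For minimization, the exponentially many knapsack cover inequalities give gap 2 [11], and Bazzi *et al* [12] obtained gap 2+ε with quasi-polynomial size. A water network has a pressure constraint at every node. These constraints share links, and their coefficients change with the tank configuration.

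We cut the network into small blocks, describe each block exactly, and make neighbouring blocks agree on a few statistics of the head between them. For split pipes, the statistics are short windows of bits together with certain counters. For discrete components, they are hashes of the leading bits, as in the count-min sketch [13]. A fractional solution could choose its hash collisions adversarially, and we give convex constraints that prevent this. These use low-degree extensions [14], the linear programming decoder of [15] and expander walks [16].

Section 2 states the problem and the results. Section 3 treats split pipes, and section 4 treats discrete components. Section 5 gives two extensions, and section 6 concludes.

## 2. Initial model

### 2.1 Problem formulation

We use the model of [4].

**Inputs.** The network is a tree with $n$ nodes and at most $\Delta$ children per node, rooted at a source with head $H$. Node $u$ has a demand, an elevation $E_u$ and a minimum pressure $PR_u$. There are $NP$ diameters, and the tank cost table has $NE$ rows. Each link has a known positive flow in each of its two *modes*, primary and secondary. It may also have a valve with a fixed headloss.

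**Designs.** A design consists of the following choices.

- A mode for each link. Links leaving the source are primary, and links below a secondary link are secondary. A node has the mode of its incoming link.
- The length of each diameter on each link. These lengths are either arbitrary (*split pipes*) or restricted to one diameter per link.
- A pump power in $\{0\}\cup[PP_{min},PP_{max}]$ for each link.
- A table row for each node $u$, whose range contains the demand served by $u$. A primary node serves itself and the secondary subtrees attached to it. A secondary node serves nothing.

We identify a design with its vector of variables $(f,l^p,l^s,p^p,p^s,e,z)$ in [4]. These are the modes, the lengths and powers in each mode, the row indicators and the tank capacities by row.

**Constraints.** Tank heights lie in $[T_{min},T_{max}]$ and carry no cost, so each tank may be as high as the pressure allows. A secondary link leaving a primary node $u$ with head $h_u$ therefore starts at the head

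$$\tau_u(h_u)=\min(h_u-PR_u,\ \bar E_u),\qquad \bar E_u=E_u+T_{max}. \tag{1}$$

Every other link leaving $u$ starts at $h_u$. A design is *feasible* if every node other than the source satisfies

$$h_u\ge E_u+PR_u+T_{min}. \tag{2}$$

**Objective.** An objective is *admissible* if it has nonnegative prices for pipe lengths and pump powers, and charges each tank a nonnegative amount that is linear in its variables $e,z$. Prices may vary from place to place. The objective of [4] is admissible. Let $OPT$ be the least cost of a feasible design.

**Numbers.** The hydraulic data are $H$, $E_u$, $PR_u$, $T_{min}$, $T_{max}$, the valve losses, the full-length pipe losses and the bounds on pump heads. We assume they are rational and scale them to integers. Let $Z$ be the sum of their absolute values, and add $Z$ to $H$ and to every $E_u$. All heads of all designs, and all $\bar E_u$, then lie in $[0,2Z]$. Put $W=\max(16,\lceil\log_2(2Z+1)\rceil)$. This is polynomial in the input length.

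A *relaxation* is a convex system, in the design variables and extra continuous variables, whose projection contains every feasible design. It can be added to the integer program without losing a solution. All our relaxations are built without reference to the objective, in time polynomial in their size and the input length.

**Theorem 1** *Assume split pipes and $PP_{min}=0$. For $0<\varepsilon<1$ there is a linear relaxation of size $2^\Delta\,\mathrm{poly}(n,NP,NE,W,1/\varepsilon)$ whose value is at least $OPT/(1+\varepsilon)$ for every admissible objective.*

**Theorem 2** *Allow any $PP_{min}$, and either split pipes or one diameter per link. For $0<\varepsilon<1$ there is a relaxation in which every point is the mean of a random design that is feasible with probability at least $1-\varepsilon$. Its value is therefore at least $(1-\varepsilon)OPT$ for every admissible objective. It can be chosen to be any of the following:*

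*(a) a linear program of size $2^\Delta\,\mathrm{poly}(NP,NE)\,(nW/\varepsilon)^{O(\log W/\log\log W)}$;*

*(b) a semidefinite program of size $2^\Delta\,\mathrm{poly}(n,NP,NE,W,1/\varepsilon)$;*

*(c) a linear program of the size in (b), together with an explicit exponential family of inequalities that can be separated exactly in polynomial time.*

Section 5 removes the factor $2^\Delta$ for concave tank costs.

### 2.2 Model details

A *block system* is a rooted tree of $N$ blocks, each with at most two children. Its edges are called *ports*. At each of its ports, a block holds a *label* and an integer *level* in $[0,2^W)$.

Each block has a list of *cases*. A case fixes the labels and imposes $O(1)$ inequalities on the levels, with coefficients $0,\pm1$ and integer right-hand sides. It also gives an *output* vector that is affine in the levels. A *state* is a case together with levels that satisfy it.

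A *plan* selects a state for every block, so that the two labels at each port agree. Its vector is the sum of the outputs. A plan is *exact* if the two levels at each port are equal. It is *safe* if, at each port, the upstream block's level is at least the downstream block's level.

For a water network, levels represent heads. A label records the *origin* of the water, which is the source in the primary network and the feeding tank in a secondary network. The origin determines the modes of all upstream links. We use $N\le4n$ blocks of four kinds.

- The **source block** emits the level $H$.
- Each link has two **element blocks** in series, a pump and a pipe. The *loss* $x$ of an element is its incoming level minus its outgoing level. In a given mode, a pipe has one *corner* for each diameter, namely the whole link laid in that diameter, with the valve included. A pump has corners for zero, minimum and maximum power. A case selects one corner, or two with different losses, and confines $x$ to the interval they span. It outputs the mixture of those corners with loss $x$. For a pump, the only allowed pair is minimum and maximum power. With one diameter per link, a pipe has no allowed pairs.
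- Each node $u$ has a chain of **junction blocks**, one per child. A junction passes its level $Y$ down the chain and selects the mode of the child link. It sends $Y$ or $\tau_u(Y)$ to that link, as in (1). Along the chain, the label also records the demand assigned so far to the tank at $u$. This takes at most $2^\Delta$ values.
- The chain finishes with an **end block**, which imposes (2) and outputs the row and capacity of the tank. At the source it does nothing.

Every plan gives a design. Under an admissible objective, every state has nonnegative cost.

**Proposition 1** *Every safe plan gives a feasible design. Every feasible design is a convex combination of the vectors of exact plans.*

*Proof* For a fixed design, each outgoing head is a nondecreasing function of the incoming head. In a safe plan, the true heads are therefore at least the levels, and (2) follows.

Now take a feasible design. The lengths on a link that give the same loss form a polytope. Each vertex uses one diameter, or two with different losses. So we may assume that every link has this form.

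Fix these diameters, the modes, the rows and the set of running pumps. Take as variables the node heads, the heads between pumps and pipes, and the water levels of the tanks. The constraints are integer bounds on these variables and on their differences. They define a polytope with a totally unimodular matrix, and the design is an affine function on it. Each vertex gives a feasible design with integer losses. The heads of that design, computed by (1), form an exact plan. □

We use two standard tools.

**Flows.** An inequality $\sum\alpha_iY_i\ge\beta$ can be checked with bounded memory while the bits are read from the most significant end. After reading all positions $\ge k$, store $\sum\alpha_i\lfloor Y_i/2^k\rfloor-\lfloor\beta/2^k\rfloor$. Once its absolute value reaches $1+\sum|\alpha_i|$, it stays that large with the same sign, so it can be clipped. The states of a block are thus the paths in a layered network. A unit flow decomposes into a distribution on states, whose expected output is linear in the flow.

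**Sampling.** Suppose that each block has a distribution on its states. Suppose also that the two distributions at each port are coupled so that the labels agree. Drawing states conditionally from the root downwards gives a random plan with these distributions and couplings. Its mean is the sum of the expected outputs.

The initial model equates the full distributions of label and level at every port. By sampling and Proposition 1 it is exactly tight, as in [5]. However, it needs $2^W$ equations for each label at each port.

## 3. Split pipe improvement

In this section pipes may be split and $PP_{min}=0$. An element has at most $J=\max(NP,2)$ corners in each mode, and every mixture of them is allowed in a design.

Moving each element slightly towards an expensive reference design recovers a fixed fraction of the shortfall from the reference head. So only the leading bits of that shortfall matter. The reference depends on the prices, but we will locate those bits with counters that do not.

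### 3.1 Improved model (model 5)

Put

$$M=\frac{3N^2(W+2)^3}{\varepsilon},\qquad \delta=\frac{\varepsilon}{6MN}.$$

Let $t$ be the least integer with $2^t\ge\max(4N/\delta,\ 16N(J+1))$.

Let $\beta_1<\beta_2<\cdots$ be the distinct corner losses of an element in a given mode. For $0\le k\le W$ define

$$\varphi_k(x)=\#\{j:\ \beta_{j+1}-\beta_j\ge4\cdot2^k\ \text{ and }\ x\ge\beta_j+2\cdot2^k\}. \tag{3}$$

We extend the states. At each port, a block also holds two integer *counters* in $[0,NJ]$ for each $k$. Both are zero for $k=W$. They obey the following rules.

- The source block sets them to zero.
- An element with loss $x$ adds $\varphi_k(x)$ to both.
- A junction copies them, with one exception. When it sends $Y'=\tau_u(Y)$ into a secondary network, it resets the second counter on that port to 1 if $\bar E_u-Y'\ge2^k$, and to 0 otherwise.

Splitting each case into $O(JW)$ intervals makes all increments and resets depend only on the case.

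*Window $k$* of a port consists of the label, the counters with indices $k$ and $k-1$, and the bits of the level in positions $k-t,\dots,k+t-1$. Entries with indices out of range are zero.

For each block, form a network with layers $k=W,\dots,0$. A vertex of layer $k$ records the case, window $k$ at each port, and the memory for the inequalities after all positions $\ge k-t$ have been read. Arcs join consistent records, so paths correspond to extended states. Each case contributes $\mathrm{poly}(N,J,W,2^t)$ arcs.

Model 5 has the following constraints.

1. Each block carries a unit flow.
2. At each port and for each $k$, the two blocks give window $k$ the same distribution.
3. The design vector is the sum of the expected outputs.

These constraints are linear and have the size stated in Theorem 1. Every exact plan, with counters computed from the root, satisfies them. So model 5 is a relaxation.

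### 3.2 Gap of the improved model

Theorem 1 follows from the next proposition.

**Proposition 2** *If a point of model 5 has cost $C$ under an admissible objective, then some feasible design costs at most $(1+\varepsilon)C$.*

*Proof* Decompose each flow into a distribution on states. Call an element state *rare* if it costs more than $MC$. By Markov's inequality, the probabilities of rare states sum to at most $1/M$ over all blocks.

For each element and mode, let $x^\circ$ be the least loss of a mixture costing at most $MC$. Let $x^*$ be the least loss of a mixture costing at most $2MC$, and put $g=x^\circ-x^*$. If no mixture costs at most $MC$, every state in that mode is rare. In that event set $x^\circ=x^*=\beta_1$.

**Claim 3.1** *There is a corner loss $\beta$ with the following properties. Let $x\ge x^\circ$ be a possible loss, and put $\zeta_k=\varphi_k(x)-\varphi_k(\beta)$. On the indices with $2^k\ge g$:*

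*(i) $\zeta_k$ is nonnegative and nonincreasing in $k$;*

*(ii) if $\zeta_k>0$, then $x-x^*\ge2^k$;*

*(iii) if $\zeta_k=0$, then $x-x^*\le(4J+2)2^k$.*

*Proof* The loss $x^\circ$ is a corner loss or is attained, within the budget $MC$, by a mixture of two corners. In the second case, double the share of the corner with smaller loss, stopping if it reaches 1. This at most doubles the cost. It reduces the loss by the distance from $x^\circ$ to one of the two corners. Hence some corner loss $\beta$ has $|x^\circ-\beta|\le g$.

Since $x\ge\beta-2^k$, every interval $[\beta_j,\beta_{j+1}]$ below $\beta$ of length at least $4\cdot2^k$ is counted in both $\varphi_k(x)$ and $\varphi_k(\beta)$. So $\zeta_k$ is the number of intervals above $\beta$ counted in $\varphi_k(x)$. This gives (i).

If such an interval exists, then $x\ge\beta+2\cdot2^k\ge x^*+2^k$. If none exists, then $x$ extends less than $4\cdot2^k$ into each interval above $\beta$. Thus $x\le\beta+4J2^k$, while $\beta\le x^*+2\cdot2^k$. □

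For a port and a label, let $Y^*$ be the head obtained when every upstream element has loss $x^*$. Call the tank at $u$ *high* if the primary value of $Y^*$ at $u$ exceeds $\bar E_u+PR_u$, and *low* otherwise.

If the origin is a high tank, the *active* counter is the second one, and the active elements are those between that tank and the port. Otherwise the first counter and all upstream elements are active. Define the following quantities for a port $e$ with level $Y$.

- $k_0$ is the least $k\ge0$ such that $2^k\ge g$ for all active elements. Note that $k_0\le W$.
- $\xi_k$ is the active counter with index $k$, minus the sum of $\varphi_k(\beta)$ over the active elements. Note that $\xi_W=0$.
- $A_k=\lfloor Y/2^k\rfloor-\lfloor Y^*/2^k\rfloor$.
- $R_e$ is $4J+4$ times the number of blocks upstream of $e$. Note that $2^t>3R_e+1$.

*Test $k$* is passed if $k<k_0$, or if both of these conditions hold:

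- $\xi_k\ge0$, and also $\xi_{k-1}\ge\xi_k$ when $k>k_0$;
- if $\xi_k=0$, then $A_k$ is congruent modulo $2^t$ to an integer in $[-R_e,R_e]$.

Test $k$ depends only on window $k$. It therefore fails with the same probability in the two blocks at a port.

Call the data held at a port *coherent* if all tests are passed. In that case, let $\kappa$ be the least $k\ge k_0$ with $\xi_k=0$. Then $\xi_k=0$ for all $k\ge\kappa$. Put $\sigma=\lfloor2^{\kappa-1}\rfloor$ and $\gamma=2^{1-t}$.

**Claim 3.2** *Coherent data satisfy $|A_k|\le R_e$ for all $k\ge\kappa$. If two sets of coherent data at a port have the same $\kappa$ and the same window $\kappa$, their levels differ by at most $\gamma\sigma$.*

*Proof* We have $A_W=0$ and $|A_k|\le2|A_{k+1}|+1$. By downward induction, $|A_k|\le2R_e+1$, and test $k$ then forces $|A_k|\le R_e$.

The two values of $\lfloor Y/2^\kappa\rfloor$ thus differ by at most $2R_e$. They agree modulo $2^t$, so they are equal. The next $t$ bits also agree. The levels are therefore equal if $\kappa\le t$, and differ by less than $2^{\kappa-t}$ otherwise. □

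**Claim 3.3** *At any port of any block, the data are incoherent with probability at most $p=N(W+2)^2/M$.*

*Proof* We follow one test $k$ down the tree. The source passes it, and copying preserves it.

Consider an element state that is not rare and whose incoming data pass test $k$. We may assume that $k$ is at least the outgoing $k_0$. Claim 3.1(i) preserves the first condition. If the outgoing $\xi_k$ is zero, then the incoming $\xi_k$ and $\zeta_k$ are both zero. By (iii), $A_k$ then changes by at most $4J+4$. So the outgoing data pass test $k$.

At the outlet of a high tank, $Y^*=\bar E_u$ and $\xi_k$ indicates whether $Y^*-Y\ge2^k$. All tests are passed there.

At a low tank, $\tau_u$ does not increase $|Y-Y^*|$. If the incoming data are coherent, Claim 3.2 shows that the outgoing $|A_k|$ is at most $R_e+2$ for $k\ge\kappa$, where $e$ is the incoming port. Again all tests are passed.

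Consequently, at any port, the probability of a primary label with test $k$ failing is at most $1/M$. The probability of a primary label with incoherent data is at most $(W+1)/M$. Adding the contributions of all upstream junctions, test $k$ fails with probability at most $(1+N(W+1))/M$ over all labels. Now sum over $k$. □

**Claim 3.4** *The two distributions at a port have a coupling in which the labels always agree and, with probability at least $1-(W+2)p$, both sides are coherent with the same $\kappa$ and the same window $\kappa$.*

*Proof* Call a value $\omega$ of window $k$ *critical* if $k\ge k_0$, $\xi_k=0$, and either $k=k_0$ or $\xi_{k-1}>0$. Coherent data have exactly one critical window, namely window $\kappa$.

For critical $(k,\omega)$, let $\nu(k,\omega)$ be the probability of that window, which is common to the two blocks. Let $\nu^+$ and $\nu^-$ be the parts of $\nu$ that come from coherent data in each block. Then $\sum\nu^+\ge1-p$ and $\sum(\nu-\nu^-)\le(W+1)p$. Hence

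$$\sum\min(\nu^+,\nu^-)\ge1-(W+2)p.$$

Match this common mass, and couple the remainder arbitrarily within each label. □

Sample a plan with these couplings. Call it *good* if no state is rare and the event of Claim 3.4 holds at every port. It fails to be good with probability at most $N^2(W+2)^3/M=\varepsilon/3$. Its expected cost is $C$, so some good plan costs at most $C/(1-\varepsilon/3)$.

Repair this plan by replacing each element with $(1-\delta)$ times its present mixture plus $\delta$ times the mixture defining $x^*$. This adds at most $2\delta MCN=\varepsilon C/3$. The total cost is at most $(1+\varepsilon)C$.

**Claim 3.5** *The repaired design is feasible.*

*Proof* Follow a path down the block tree. Let $Y$ be the level in the good plan, let $h$ be the true head of the repaired design, and put $D=Y^*-Y$. We show that after crossing $i$ ports,

$$D\ge(1-i\gamma)\sigma,\qquad h-Y\ge\delta_iD,\qquad\text{where }\delta_i=\delta-2i\gamma. \tag{4}$$

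By the choice of $t$, we have $\delta_i\ge0$ and $i\gamma\le1/2$. At the source, $D=\sigma=h-Y=0$.

*Crossing a port.* Here $\sigma$ is unchanged, and $Y$ changes by at most $\gamma\sigma$ by Claim 3.2. This gives the first inequality, so the new $D$ is at least $\sigma/2$. The quantity $h-Y-\delta_iD$ falls by at most $\gamma\sigma\le2\gamma D$. This gives the second.

*Crossing an element.* Here $D$ grows by $x-x^*$, and $h-Y$ grows by $\delta(x-x^*)$. The new $\kappa$ is the larger of the old one and $\kappa'$, the least $k\ge0$ with $2^k\ge g$ and $\zeta_k=0$. If $\kappa'\ge1$, then either $g>2^{\kappa'-1}$ or Claim 3.1(ii) applies at $\kappa'-1$. In both cases $x-x^*\ge2^{\kappa'-1}$. So (4) is preserved.

*Crossing a tank.* The second inequality says that $h\ge(1-\delta_i)Y+\delta_iY^*$. It is preserved because $\tau_u$ is concave and nondecreasing. At a low tank, $Y\le Y^*\le\bar E_u+PR_u$, so $D$ and $\sigma$ are unchanged. At a high tank, the reset gives $D\ge\sigma$.

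Thus $h\ge Y$ at every end block, and (2) holds. This proves the claim and the proposition. □

## 4. Discrete component improvement

The repair above is unavailable with one diameter per link or a minimum pump size. We now construct a model in which the sampled plan is itself safe with high probability. It applies to any block system.

### 4.1 Improved model (model 6)

In this section a level is a bit string $Y_1\dots Y_W$, with the most significant bit first. Let $Y^{[j]}$ be $Y$ with all bits after position $j$ set to zero.

Let $S$ be a finite set of *seeds* and $G$ a finite abelian group. Consider maps $H_s(Y)=\sum_jY_ja_{s,j}$, where $s\in S$ and $a_{s,j}\in G$. We call them a *certified hash with error $\eta$* if they come with convex cones $\mathcal K_{j,b}\subseteq\mathbb R^{S\times G}$, for $j\le W$ and $b\in\{0,1\}$, satisfying two conditions.

**(H1)** If $Y_j=b$, then the array $w(s,a)=\mathbf 1[H_s(Y)=a]$ lies in $\mathcal K_{j,b}$.

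**(H2)** If $w\in\mathcal K_{j,b}$, then $\sum_aw(s,a)$ has the same value $|w|$ for all $s$. Moreover, with $s$ uniform in $S$,

$$\mathbb E_s\,w(s,H_s(X))\le\eta|w|\qquad\text{for every }X\in\{0,1\}^W\text{ with }X_j\ne b. \tag{5}$$

For each block $B$ and seed $s$, take the layered network of section 2.2. Let layer $j$ also record $H_s(Y^{[j]})$ for the level $Y$ at each port. This multiplies its size by at most $|G|^3$. Model 6 has the following constraints.

1. Each of these networks carries a unit flow, representing a distribution $\mu_{B,s}$.
2. For each port, label $\lambda$, position $j$ and bit $b$, there is an array $w_{\lambda,j,b}\in\mathcal K_{j,b}$. For both blocks $B$ at the port,
$$w_{\lambda,j,b}(s,a)=\mu_{B,s}\big(\text{label}=\lambda,\ Y_j=b,\ H_s(Y^{[j]})=a\big). \tag{6}$$
3. The design vector is the sum of the expected outputs under $\mu_B=\mathbb E_s\,\mu_{B,s}$.

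The right side of (6) is a sum of arc flows. By (H1), every exact plan satisfies the model.

**Proposition 3** *Every point of model 6 is the mean of a random plan that is safe with probability at least $1-NW^2\eta$.*

*Proof* Fix a port and a label $\lambda$. By (6) and (H2), the label has the same probability $\pi$ for all seeds in both blocks. Assume $\pi>0$.

Fix a string $X$ and a position $i$. The number

$$\alpha=\mathbb E_s\,\mu_{B,s}\big(\text{label}=\lambda,\ H_s(Y^{[i]})=H_s(X^{[i]})\big)$$

is the same for both blocks, by (6).

Suppose that these two hashes agree although $Y^{[i]}\ne X^{[i]}$. Let $j\le i$ be the last position where the strings differ. Then $Y_j=1-X_j$ and $H_s(Y^{[j]})=H_s(X^{[j]})$. By (5), for each $j$ this event has average probability at most $\eta\pi$. Therefore

$$\alpha-W\eta\pi\ \le\ \mu_B\big(\text{label}=\lambda,\ Y^{[i]}=X^{[i]}\big)\ \le\ \alpha. \tag{7}$$

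For any level $\theta$, the event $Y>\theta$ is a disjoint union of at most $W$ events that fix a prefix. Given the label, the distribution functions $F^+$ and $F^-$ of the upstream and downstream levels thus differ everywhere by at most $\rho=W^2\eta$.

Take $U$ uniform on $(0,1)$. Let the downstream level be the $U$-quantile of $F^-$. Let the upstream level be the quantile of $F^+$ at $U+\rho$ modulo 1. Both have the correct distributions. If $U+\rho<1$, the upstream level $y$ satisfies $F^-(y)\ge F^+(y)-\rho\ge U$, so it is at least the downstream level.

Sample a plan with these couplings and take a union bound over the ports. □

### 4.2 Three certified hashes

Put $\eta=\varepsilon/(NW^2)$. By Propositions 1 and 3, the next three propositions prove parts (a), (b) and (c) of Theorem 2.

**Proposition 4** *There is a certified hash with error $\eta$ for which $|S|$, $|G|$ and the sizes of linear descriptions of the cones are $(W/\eta)^{O(\log W/\log\log W)}$.*

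*Proof* Let $d=\lceil\sqrt{\log_2W}\rceil$, and let $m$ be the least even integer with $d^m\ge W$. Then $m+d=O(\log W/\log\log W)$. Let $q\ge d$ be prime.

Identify the bit positions with distinct points of $\{0,\dots,d-1\}^m\subseteq\mathbb F_q^m$. Let $\hat Y$ be the polynomial of degree less than $d$ in each variable that equals $Y_j$ at position $j$ and zero at the unused grid points. Take $S=\mathbb F_q^m$, $G=\mathbb F_q$ and $H_r(Y)=\hat Y(r)$.

For each axis-parallel line $\Lambda$ and each polynomial $P$ of degree less than $d$ on it, introduce a variable $c(\Lambda,P)\ge0$. Define $\mathcal K_{j,b}$ by

$$w(r,a)=\sum_{P:\,P(r)=a}c(\Lambda,P)\quad(\text{all }\Lambda,\ r\in\Lambda,\ a),\qquad w(j,a)=0\quad(a\ne b). \tag{8}$$

Restricting $\hat Y$ to the lines gives (H1). The lines connect $S$, so $|w|$ is well defined.

On a line $\Lambda$, any $P$ other than the restriction of $\hat X$ agrees with $\hat X$ at fewer than $d$ points. Hence, for every $r_0\in\Lambda$,

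$$\mathbb E_{r\in\Lambda}\,w(r,\hat X(r))\le c(\Lambda,\hat X|_\Lambda)+\tfrac dq|w|\le w(r_0,\hat X(r_0))+\tfrac dq|w|.$$

Start at the point $j$, where $w(j,X_j)=0$, and make its coordinates uniform one at a time. This proves (5) with error $md/q$. The size is $q^{O(m+d)}$. Choose $q$ between $md/\eta$ and $2\lceil md/\eta\rceil$. □

**Proposition 5** *There is a certified hash with error $\eta$ for which $|S|$, $|G|$ and the sizes of semidefinite descriptions of the cones are $\mathrm{poly}(W/\eta)$.*

*Proof* Use the preceding construction with the least prime $q\ge\max(256,(md)^2)$, and call its cones $\mathcal K^0_{j,b}$. Its error is at most $q^{-1/2}$. Its size is $\mathrm{poly}(W)$, because $\log q=O(\log\log W)$.

The Margulis graph is an explicit 8-regular multigraph on any square number of vertices. By the Gabber–Galil bound, its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [17, Theorem 8.2]. Since $m$ is even, a power of it gives a graph on $\mathbb F_q^m$ of degree $q^{O(1)}$ whose normalized nontrivial eigenvalues have absolute value at most $q^{-1/4}$.

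Put $k=\lceil8\log_q(1/\eta)\rceil$. A seed is a walk $s$ in this graph through $k$ vertices $r_1,\dots,r_k$, and

$$H_s(Y)=(\hat Y(r_1),\dots,\hat Y(r_k)).$$

A *record* $\psi$ is a walk with at most $k$ vertices, together with a value in $\mathbb F_q$ for each visit. The empty record $\emptyset$ may be extended to any vertex. We ask for vectors $v_\psi$ and $v_{\psi,r,a}$, for all $r\in\mathbb F_q^m$ and $a\in\mathbb F_q$, such that:

1. $v_\psi=\sum_av_{\psi,r,a}$ for every $r$;
2. $\langle v_{\psi,r,a},v_{\psi',r,a'}\rangle=0$ whenever $a\ne a'$;
3. for all $\psi,\psi'$, the array $(r,a)\mapsto\langle v_{\psi,r,a},v_{\psi',r,a}\rangle$ lies in $\mathcal K^0_{j,b}$;
4. $v_{\psi'}=v_{\psi,r,a}$ if $\psi'$ extends $\psi$ by a step to $r$ with value $a$.

These are linear conditions on a positive semidefinite Gram matrix. Their total size is $q^{O(m+d+k)}=\mathrm{poly}(W/\eta)$. Let $\mathcal K_{j,b}$ consist of the resulting arrays $w(s,a)=\langle v_\emptyset,v_{(s,a)}\rangle$.

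For (H1), take each vector to be the number 1 if all its stated values agree with $\hat Y$, and 0 otherwise. Conditions 1 and 4 give $|w|=\|v_\emptyset\|^2$.

To prove (5), fix $X$ with $X_j\ne b$. By conditions 1 and 2, the rule $\Pi_rv_\psi=v_{\psi,r,\hat X(r)}$ defines a linear map of norm at most 1 on the span of the $v_\psi$. The array in condition 3 has mass $\langle v_\psi,v_{\psi'}\rangle$. Applying (5) for $\mathcal K^0_{j,b}$ term by term, every nonnegative combination $v$ of the $v_\psi$ satisfies

$$\mathbb E_r\|\Pi_rv\|^2\le q^{-1/2}\|v\|^2. \tag{9}$$

Let $y_0(r)=v_\emptyset$. For $i\ge1$, let $y_i(r)$ be the average of $v_\psi$ over walks with $i$ vertices ending at $r$, with values taken from $\hat X$. Write $\bar y_i=\mathbb E_ry_i(r)$ and $\|y_i\|^2=\mathbb E_r\|y_i(r)\|^2$. If $\mathcal A$ averages over neighbours, condition 4 gives

$$y_{i+1}(r)=\Pi_r\bar y_i+\Pi_r\big((\mathcal Ay_i)(r)-\bar y_i\big).$$

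Each term has norm at most $q^{-1/4}\|y_i\|$, the first by (9) and the second by the eigenvalue bound. As $q\ge256$, we get $\|y_{i+1}\|\le q^{-1/8}\|y_i\|$. Finally,

$$\mathbb E_s\,w(s,H_s(X))=\langle v_\emptyset,\bar y_k\rangle\le q^{-k/8}\|v_\emptyset\|^2\le\eta|w|.\qquad\square$$

**Proposition 6** *There is a certified hash with error $\eta$ and $|S|=|G|=O(W/\eta^3)$ whose cones are polyhedral and can be separated in polynomial time.*

*Proof* Take the least prime $q\ge8W/\eta^3$. Let $S=G=\mathbb F_q$ and $H_s(Y)=\sum_jY_js^{j-1}$. Let $\mathcal K_{j,b}$ consist of the nonnegative arrays satisfying (H2). Distinct strings collide for fewer than $W\le\eta q$ seeds, so (H1) holds.

To separate (5), scale so that $|w|=1$. The set $T=\{(s,a):w(s,a)\ge\eta/2\}$ has at most $2q/\eta$ points. If $X$ violates (5), its polynomial passes through more than $\eta q/2\ge\sqrt{W|T|}$ points of $T$. The Guruswami–Sudan algorithm [18] lists all polynomials of degree at most $W$ through more than $\sqrt{W|T|}$ points of a given set $T\subseteq\mathbb F_q^2$, in time polynomial in $|T|$, $W$ and $q$. We check each listed polynomial. □

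## 5. Extensions

The factor $2^\Delta$ comes only from keeping each tank within the range of its row. For concave costs, as in figure 3 of [4], this is unnecessary.

**Proposition 7** *Suppose that the table covers all capacities from zero to the total demand. For admissible objectives whose tank costs are concave and nondecreasing, the bounds on the value in Theorems 1 and 2 hold without the factor $2^\Delta$ in the size.*

*Proof* Enlarge the set of designs by allowing any row for any capacity. A concave piecewise-linear function is the minimum of its linear pieces, so $OPT$ is unchanged.

Along the chain of a node, let the label record the chosen row instead of the assigned demand. A junction that starts a secondary network adds the demand of that subtree to the capacity variable of the row. The end block outputs the row indicator and, for a primary node, adds its own demand. Each piece has nonnegative slope and intercept, so every state still has nonnegative cost. All the proofs now apply unchanged. □

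Proposition 3 also applies outside water networks. Consider the paths between two vertices of an acyclic digraph whose total nonnegative integer length is within a budget. Use a chain of blocks with the current vertex as label and the remaining budget as level. Give each block one case per arc, and one for waiting at the destination. Every such path gives an exact plan, and every safe plan gives such a path.

We obtain a cost-independent semidefinite relaxation for the constrained shortest path problem on acyclic digraphs. It has gap $1+\varepsilon$ for all nonnegative costs, and size polynomial in the input length and $1/\varepsilon$. Proposition 4 gives a linear relaxation of quasi-polynomial size with the same gap.

## 6. Conclusion

For branched networks with bounded branching, or with concave nondecreasing tank costs up to the total demand, the series of models in [4] can be continued to any prescribed gap above one, independently of prices. With split pipes and no minimum pump size, linear models of polynomial size suffice. With discrete components, semidefinite models of polynomial size suffice.

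We have not shown that a linear model of polynomial size exists in the discrete case. It would follow from a certified hash whose cones have linear descriptions of size $\mathrm{poly}(W/\eta)$. Our polynomials have high degree, and we report no computational results. Whether short windows already close much of the gap in practice remains to be tested.
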